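# When Does a Co-inductive Loop Need Infinite Terms?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A refutation by co-inductive structural resolution is a finite description of a possibly infinite derivation. Its answer may contain infinite terms that this derivation never builds. We determine the cost of deciding, for a given refutation, whether the derivation builds an infinite term anywhere. For disjoint loops nested at most $k\ge1$ deep the problem is $k$-EXPTIME-complete, and for disjoint loops of unbounded depth it is TOWER-complete. Overlapping loops make it undecidable. For programs without existential variables, however, it is EXPTIME-complete with arbitrary loops, and it takes polynomial time if the derivation is also known to pass the occurs check. As a by-product, typability for bimorphic recursion is TOWER-hard.

## 1 Introduction

Co-inductive logic programming lets a goal succeed when it unifies with one of its ancestors [2]. Li [1] added this rule of loop detection to structural resolution, and proved the resulting *co-S-resolution* sound for the greatest complete Herbrand model. The motivation was productivity analysis, in which a finite refutation should stand for an infinite derivation that builds infinite data.

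A refutation does not always do so. For the goal $\leftarrow p(X)$, each of the clauses
$$p(f(X))\leftarrow p(X)\qquad\text{and}\qquad p(X)\leftarrow p(f(X))$$
gives the answer $X=f(f(\ldots))$. Repeating the first clause builds this term, while repeating the second never instantiates $X$. Earlier work excludes the second case by sufficient conditions on the program and on the loops [3, 4].

We ask for an exact test. *Given a co-S-refutation, can one tell whether the derivation it stands for builds an infinite term?* We call the refutation *infinitary* if such a term appears anywhere in the limit of the derivation, and *productive* if one appears in the initial goal. A program is *universal* if every variable of a clause body occurs in the head. Deciding whether a refutation is infinitary has the following complexity.

| Program | Refutation | Complexity |
|---|---|---|
| any | any | $\Pi^0_1$-complete |
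| any | disjoint loops | TOWER-complete |
| any | disjoint loops, depth at most $k$ (fixed $k\ge1$) | $k$-EXPTIME-complete |
| universal | any | EXPTIME-complete |
| universal | derivation promised to pass the occurs check | in P |

The first row follows quickly from known results on semi-unification, and the other rows are our contribution. For universal programs, infinitary and productive mean the same. We therefore obtain an exact productivity test for their refutations, with no assumption that rewriting terminates and no restriction on loop detection. For arbitrary programs, productivity is undecidable with just one loop.

The TOWER lower bound comes from loops that run forever on finite terms and yet compose a relation with itself exactly $2^N$ times. The result of one such loop controls the next. This construction also gives a non-elementary lower bound for the decidable type system of Tatsuta and Damiani [5].

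Section 2 fixes notation. Section 3 defines the unfolding of a refutation and proves the results. Section 4 discusses earlier work and concludes.

## 2 Preliminaries

Terms are possibly infinite trees and may contain variables. Program clauses and initial goals are finite and are written out as trees. Rational terms inside refutations are given as graphs. We write $s\prec t$ if $t$ is an instance of $s$. Substitutions are applied on the right and need not be idempotent.

**Definition 1 (co-S-Resolution [1]).** Each atom of a goal carries a set of ancestors, initially empty. There are three rules for a selected atom $A$.

1. (Rewriting Reduction) If $H\theta=A$ for a renamed clause $H\leftarrow B_1,\dots,B_m$, replace $A$ by $B_1\theta,\dots,B_m\theta$. Here $\theta$ binds only variables of $H$. The ancestors of the new atoms are $A$ and the ancestors of $A$.
2. (Substitution Reduction) If a renamed head unifies with $A$ but does not match it, apply the unifier to the goal, including the ancestors.
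3. (Loop Detection) If $A$ unifies with one of its ancestors, delete $A$ and apply the unifier in the same way.

Unification is over rational trees. A *refutation* reaches the empty goal without two consecutive uses of rule 2.

**Definition 2 (Solution).** A solution of a possibly infinite set of equations between finite terms is an assignment of terms to variables that satisfies every equation. It is *finite* if each assigned term is finite.

*Remark.* A solvable set has a *most general solution*, of which every solution is an instance. Take the least equivalence on subterms that contains the equations and is closed under decomposition. Its classes form a graph, in which the classes without a function symbol act as variables, and the solution is obtained by unwinding this graph. Each symbol and each identification in it is forced by finitely many equations. A finite solution exists exactly when the most general solution is finite. In particular, enlarging the signature does not affect its existence.

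Put $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class $k$-EXPTIME is deterministic time $\exp_k(n^{O(1)})$, and TOWER is time $\exp_{e(n)}(2)$ for elementary functions $e$ [6]. Reductions are elementary for TOWER and polynomial-time for $k$-EXPTIME.

We use four known facts.

- **(F1)** Whether a ground equation follows from finitely many ground equations is decidable in polynomial time [7].
- **(F2)** Given a finite set of words and finitely many prefix rewriting rules, a nondeterministic finite automaton for the reachable words is computable in polynomial time [8].
- **(F3)** Given finite terms $s_1,t_1,s_2,t_2$ over one binary symbol, it is $\Sigma^0_1$-complete whether some finite substitution $\gamma$ gives $s_1\gamma\prec t_1\gamma$ and $s_2\gamma\prec t_2\gamma$ [9].
- **(F4)** Let $g(n)=a_{n\bmod p}\cdot n$, where $a_0,\dots,a_{p-1}$ are rationals such that $g$ maps positive integers to positive integers. Given $g$ and $n_0$, it is undecidable whether the orbit of $n_0$ contains $1$ [10].

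## 3 Infinitary Refutations

We first define the derivation that a refutation stands for. We then treat disjoint loops, and finally universal programs.

### 3.1 Unfolding

**Definition 3 (Graph of a Refutation).** Let $\mathcal D$ refute $\leftarrow A_1,\dots,A_m$, whose variables are $\bar x$. Its graph has a root $r$, labelled $\mathit{goal}(\bar x)\leftarrow A_1,\dots,A_m$. It also has a vertex for each rewriting reduction, labelled by the renamed clause used. We write $H_v$ for the head at $v$.

Each body atom at $v$ gives an edge $e:v\to v'$ and is denoted $B_e$.

- If $\mathcal D$ rewrites the atom, then $v'$ is that step and $e$ is a *tree edge*.
- If $\mathcal D$ deletes the atom by loop detection, then $v'$ is the step that rewrote the chosen ancestor and $e$ is a *back edge*.

The *loop* of a back edge is the tree path from $v'$ to $v$. Loops are *disjoint* if those of distinct back edges share no vertex. The *depth* is the largest number of loops that meet one branch of the tree.

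**Definition 4 (Unfolding).** For each path $w$ from $r$ to a vertex $v$, take a fresh copy of the clause at $v$, marked by the superscript $w$. The *unfolding* $U(\mathcal D)$ consists of the equations
$$B_e^{\,w}=H_{v'}^{\,we}$$
for all such $w$ and all edges $e:v\to v'$. The system $U_v$ is defined in the same way from the paths that start at $v$.

The composition of all matchers and unifiers of $\mathcal D$ makes $B_e$ equal to $H_{v'}$ for every edge. Giving these values to all copies solves $U(\mathcal D)$. Let $\mu$ be its most general solution.

Now run structural resolution fairly and without loop detection. Resolve each atom with the clause to which its edge points, first using a most general substitution reduction if one is needed. The stages of this derivation solve finite subsets that exhaust $U(\mathcal D)$. So the derivation never fails, and its atoms converge to their values under $\mu$.

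**Definition 5 (Infinitary, Productive).** The refutation $\mathcal D$ is *infinitary* if $\mu$ gives some variable an infinite value. It is *productive* if $\mu$ does so for a variable of the initial goal. It is *occur-check free* if every finite subset of $U(\mathcal D)$ has a finite solution.

*Remark.* Because unification is rational, an infinite value may arise after finitely many steps. In an occur-check free refutation it can arise only in the limit. That condition concerns the unfolding alone, so the loop detections of $\mathcal D$ may still use cyclic unifiers.

**Proposition 1.** *A refutation is not infinitary if and only if there are finite substitutions $\gamma_v$ such that $H_{v'}\gamma_{v'}\prec B_e\gamma_v$ for every edge $e:v\to v'$.*

*Proof.* Suppose $\mu$ is finite. Let $\gamma_v$ be the most general solution of $U_v$, restricted to its first clause. It is finite because $U(\mathcal D)$ contains a copy of $U_v$. Since $U_v$ contains a copy of $U_{v'}$ below $e$, the atom $B_e\gamma_v$ is an instance of $H_{v'}\gamma_{v'}$.

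Conversely, let $\rho_e$ be the matcher at $e$. Let $\rho_\varepsilon$ be the identity and put $\rho_{we}=\rho_e\rho_w$. Then $x^w\mapsto x\gamma_v\rho_w$ is a finite solution. ∎

Our lower bounds use *plain* programs. Their only function symbol is a pairing $\langle\cdot,\cdot\rangle$, each predicate has exactly one clause, and recursion occurs only when a clause calls its own predicate.

Over this signature, two atoms with the same predicate always unify. So every goal has a *canonical* refutation. It closes each recursive call against its parent and rewrites every other atom, after a substitution reduction if necessary. Its graph is the call tree with a self-loop for each recursive call. It is computable in time polynomial in the size of that labelled tree.

We write $t[j]$ for entry $j$ of a list $t=\langle t_1,\langle t_2,\ldots\rangle\rangle$. A fact of size $O(j)$ expresses $t[j]=u$.

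**Proposition 2.** *(a) Being infinitary is $\Pi^0_1$-complete, even for refutations with two loops. (b) Being productive is undecidable, even for refutations with one loop.*

*Proof.* (a) The condition in Proposition 1 is recursively enumerable. Given an instance of (F3), take the goal $\leftarrow p(X_1,X_2)$ and the clause
$$p(s_1,s_2)\leftarrow p(t_1,Y_1),\ p(Y_2,t_2)$$
with fresh $Y_1,Y_2$. These two variables impose no constraint, so the condition holds exactly when the instance is solvable.

(b) We follow the method of [11]. Take $g,n_0$ as in (F4). Let $q$ have two list arguments for each $j=2,\dots,p+1$. Its clause equates their first entries, drops $p$ and $g(j+p)-g(j)$ entries respectively, and recurses.

The clause for $\mathit{top}(X,Y)$ has an existential variable $L$. It requires $L[n_0]=X$ and $L[1]=Y$, and calls $q$ on the tails of $L$ that begin at $j$ and at $g(j)$. The unfolding of $q$ says exactly that $L$ is an infinite list with $L[n]=L[g(n)]$ for all $n\ge2$.

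These equalities connect $n_0$ to $1$ exactly when the orbit of $n_0$ contains $1$. If it does, the goal $\leftarrow\mathit{top}(X,\langle X,X\rangle)$ forces $X=\langle X,X\rangle$. If it does not, some solution gives $X$ a finite value. ∎

### 3.2 Disjoint Loops

**Theorem 1.** *For refutations with disjoint loops, being infinitary is*

1. *$k$-EXPTIME-complete when the depth is at most $k$, for each fixed $k\ge1$;*
2. *TOWER-complete when the depth is unbounded, even for occur-check free refutations.*

The upper bounds rest on Lemma 1, and the lower bounds on Lemmas 2, 3 and 4.

**Definition 6 (Shift System).** A shift system has a finite set $V$ of variables and equations of the forms
$$x=f(x_1,\dots,x_a),\qquad x=y,\qquad x^+=y.$$
Each $x$ has at most one equation of the first form, and is called *defined* if it has one. The system stands for equations on $V\times\mathbb N$: at each *level* $i$, read $x$ as $(x,i)$ and $x^+$ as $(x,i+1)$.

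**Lemma 1 (One Loop).** *Given a solvable shift system of size $n$, one can decide in time $2^{O(n)}$ whether it has a finite solution. If it has one, level $0$ of its most general solution is computable as an acyclic graph within the same time.*

*Proof.* Call an equivalence $\sim$ on $V\times\mathbb N$ *stable* if it is preserved by adding $1$ to both levels. The equivalence $\approx$ that defines the most general solution is stable, because the equations are invariant under this shift.

For a stable $\sim$, call $x,y$ *linked* if $(x,i)\sim(y,j)$ for some $i,j$. Call $x$ *periodic* if $(x,i)\sim(x,j)$ for some $i\neq j$. By shifting, linkage is an equivalence and preserves periodicity. On a non-periodic linkage class there is an *offset* $d$, with integer values, such that $(x,i)\sim(y,j)$ implies $i+d(x)=j+d(y)$. Say that $h$ *bounds* $\sim$ if every linked pair and every periodic variable has a witness at levels at most $h$.

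*Claim 1.* Let $h$ bound a stable ${\sim}\subseteq{\approx}$. If $\sim$ is closed under decomposition at levels at most $h$, then it is closed at all levels.

Call a related pair of defined variables *good* if their corresponding children are related. Goodness is preserved by shifts, symmetry and transitivity. Let $(x,i)\sim(y,j)$ with $x,y$ defined.

If $x,y$ are periodic, shifts of their good witnesses lower both $i$ and $j$ to at most $h$, so the pair is good. Otherwise take a witness $(x,a)\sim(y,b)$ with $a,b\le h$. The offset gives $i-a=j-b$. So the pair is a shift of this good witness, or it lies below level $h$.

*Claim 2.* Let $h$ bound $\sim$. Let $\sim'$ be the stable equivalence generated by $\sim$ and one pair $(x,i),(y,j)$ with $i,j\le h$. Then $5h$ bounds $\sim'$.

Only the union $C$ of the linkage classes of $x$ and $y$ is affected. Composing at most three witnesses links any two members of $C$ at levels at most $3h$. So it suffices to show that if $C$ is periodic for $\sim'$, then some member has a witness at levels at most $2h$.

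This is clear if $x$ or $y$ was already periodic, so assume neither was. If they were not linked, we can choose the two offsets so that $i+d(x)=j+d(y)$, and $C$ stays non-periodic. If they were linked by $(x,a)\sim(y,b)$ with $a,b\le h$, the same conclusion holds when $i-a=j-b$. In the remaining case,
$$(x,i+b)\sim'(y,j+b)\sim(x,j+a)$$
is the required witness.

*Computing $\approx$.* Start from equality, with $h=1$. While ${\sim}\ne{\approx}$, Claim 1 supplies a missing pair at levels at most $h$, which is an equation or comes from one decomposition. Add it. If linkage and periodicity do not change, $h$ is still a bound. Otherwise replace $h$ by $5h$. This happens at most $2n$ times.

Hence $K=5^{2n}$ bounds $\approx$, and $\approx$ is obtained by saturating with decompositions at levels at most $K$. Regard $(x,i)$ as the ground term $s^i(x)$. By (F1), the restriction of $\approx$ to levels at most $(n+1)K$ is computable in time $2^{O(n)}$.

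*Size of the solution.* The *height* of a class is the least level of its members. Suppose a class of height $i$ has a defined member. Then it has one at level at most $i+K$, by the periodic witness or by the offset. So each edge of the solution graph raises the height by at most $K$.

Suppose a path from level $0$ reaches height at least $nK$. For $t=0,\dots,n$, take its first class of height at least $tK$. These $n+1$ classes have strictly increasing heights, and two of them have lowest members with the same variable. Thus there is a nonempty path from the class of some $(x,a)$ to the class of $(x,b)$, with $a<b$. Its shifts join into an infinite path, so no finite solution exists.

Now explore the graph from level $0$, and report failure on finding a cycle or a height of at least $nK$. At most $n^2K$ classes have smaller height. If there is no failure, we obtain finite values $\mu_0$ for level $0$.

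It remains to find a finite solution for all levels. A shifted solution is a solution, so the most general values at level $1$ have the form $\mu_0\tau$. For each equation $x^+=y$, the term $x\mu_0\tau=y\mu_0$ is finite. Restrict $\tau$ to the variables of these terms $x\mu_0$. The restriction $\tau_0$ is finite, and $(x,i)\mapsto x\mu_0\tau_0^{\,i}$ is a finite solution. ∎

For the lower bounds, we first make a loop communicate with its own distant iterations.

**Definition 7 (Delay).** A sequence of pairs $\langle a_i,b_i\rangle$, $i\ge0$, has *delay* $d$ if $b_i=a_{i+d}$ for all $i$. The relation $\triangleright$ is given by
$$\langle a,b\rangle\ \triangleright\ \langle\langle a,z\rangle,\langle z,b\rangle\rangle\qquad\text{for all terms }a,b,z.$$
A single fact, $\mathit{step}$, expresses it. If $s\triangleright t$ and $t$ is finite, then $s$ is finite.

**Lemma 2 (Delay Doubling).** *A sequence $(s_i)$ of pairs has delay $2^N$ if and only if some sequence $(t_i)$ of delay $1$ satisfies $s_i\triangleright^N t_i$ for all $i$. If the $s_i$ are finite, the $t_i$ can be chosen finite.*

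*Proof.* The sequence $\langle\langle a_i,z_i\rangle,\langle z_i,b_i\rangle\rangle$ has delay $d$ exactly when $z_i=a_{i+d}$ and $b_i=z_{i+d}$ for all $i$. Equivalently, $z_i=a_{i+d}$ and $\langle a_i,b_i\rangle$ has delay $2d$. Apply this $N$ times. ∎

Say that a predicate of a plain program *defines* a relation $R$ if two conditions hold. Every solution of its unfolding puts its arguments in $R$, and every tuple of finite terms in $R$ comes from a finite solution.

Fix $n\ge2$ and consider the clauses
$$\begin{aligned}
d_0(X_0,X_n)&\leftarrow \mathit{step}(X_0,X_1),\dots,\mathit{step}(X_{n-1},X_n)\\
d_{j+1}(X,Y)&\leftarrow \ell_{j+1}(X,Y,U)\\
\ell_{j+1}(X,Y,U)&\leftarrow \mathit{step}(X,X'),\ d_j(\langle X,Y\rangle,\langle U,U'\rangle),\ \ell_{j+1}(X',Y',U').
\end{aligned}$$

**Lemma 3 (Exponentiation).** *The predicate $d_j$ defines $\triangleright^{\exp_j(n)}$. Its call tree has size $O(n+j)$ and has $j$ loops.*

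*Proof.* The size claim and the case $j=0$ are clear. Suppose $d_j$ defines $\triangleright^N$. Let $x_i,y_i,u_i$ be the arguments of $\ell_{j+1}$ at iteration $i$ in some solution. Then
$$x_i\triangleright x_{i+1}\qquad\text{and}\qquad\langle x_i,y_i\rangle\triangleright^N\langle u_i,u_{i+1}\rangle .$$
Lemma 2 gives $y_0=x_{2^N}$, so $x_0\triangleright^{2^N}y_0$.

Conversely, a $\triangleright$-chain of $2^N$ steps between finite terms extends to an infinite chain $(x_i)$ of finite terms. Put $y_i=x_{i+2^N}$. Lemma 2 supplies finite $u_i$, and the induction hypothesis supplies a finite solution for each call of $d_j$. ∎

Next we lay out a computation along the iterations of a loop.

**Definition 8 (Tableau System).** A tableau system has finitely many symbols, including $\mathit{start}$ and $\mathit{acc}$, and finitely many rules
$$P\Leftarrow(Q_1,\delta_1),\dots,(Q_a,\delta_a),\qquad a\ge1,\quad\delta_l\in\{-1,0,1\}.$$
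Its *facts* are generated from $\mathit{start}(0,0)$ by inferring $P(t+1,j)$ from all the $Q_l(t,j+\delta_l)$. Every fact $P(t,j)$ has $|j|\le t$. The system *accepts at time* $T$ if $\mathit{acc}(T,0)$ is a fact.

The usual computation table translates a deterministic Turing machine and its input into such a system in polynomial time. Build the input into the control, and let the machine accept by parking forever on a blank cell $0$ in a fixed state. Row $t\ge1$ holds the configuration after $t-1$ steps, between two markers that move outwards and are read as blanks. The system then accepts at time $T$ exactly when the machine accepts within $T-1$ steps.

Following [12], we represent truth by equality. Number the symbols from $1$. For a list $c$ put $x_P(c)=c[2P-1]$ and $y_P(c)=c[2P]$, and say that $c$ *shows* $P$ if $x_P(c)=y_P(c)$. Give premise $l$ of rule $\kappa$ its own number $\#(\kappa,l)$.

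The non-recursive predicate $\mathit{cell}(C,V_{-1},V_0,V_1)$ requires, for each rule $\kappa$ as above, terms $z_0,\dots,z_a$ such that
$$z_0=x_P(C),\qquad z_a=y_P(C),$$
$$x_{Q_l}(V_{\delta_l})[\#(\kappa,l)]=z_{l-1},\qquad y_{Q_l}(V_{\delta_l})[\#(\kappa,l)]=z_l\qquad(1\le l\le a).$$
Its call tree has polynomial size.

**Lemma 4 (Simulation).** *Let $T\ge4$, $M=T^2$ and $S=T^3$. Write $(\ast_i)$ for the condition $\mathit{cell}(c_i,c_{i+M-1},c_{i+M},c_{i+M+1})$.*

1. *Suppose $(\ast_i)$ holds for $0\le i<S$ and $c_S$ shows $\mathit{start}$. If the system accepts at time $T$, then $c_0$ shows $\mathit{acc}$.*
2. *Let $s,s'$ be finite terms, which are equal if the system accepts at time $T$. Then there are finite $c_0,c_1,\dots$ satisfying every $(\ast_i)$, such that $c_S$ shows $\mathit{start}$, $x_{\mathit{acc}}(c_0)=s$ and $y_{\mathit{acc}}(c_0)=s'$.*

*Proof.* Put $\mathrm{pos}(t,j)=(T-t)M+j$. Since $M>2T+2$, this map is injective on the pairs with $|j|\le T+1$. Let $\mathcal F$ consist of the pairs $(P,\mathrm{pos}(t,j))$ for facts $P(t,j)$ with $t\le T$ and nonnegative position.

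(1) If each $V_{\delta_l}$ shows $Q_l$, then $z_0=\dots=z_a$, so $C$ shows $P$. By induction on $t$, the term $c_i$ shows $P$ for every $(P,i)\in\mathcal F$.

(2) We first check a closure property: if $i\ge0$ and all the pairs $(Q_l,i+M+\delta_l)$ are in $\mathcal F$, then so is $(P,i)$. The first premise gives $i=\mathrm{pos}(t+1,j)$ with $t\le T$ and $|j|\le t+1$. Since $i\ge0$, we have $t<T$. By injectivity, the premises are the facts $Q_l(t,j+\delta_l)$, as required. Injectivity also shows that $(\mathit{acc},0)\in\mathcal F$ only if the system accepts at time $T$.

We construct $c_i$ by induction on $i$, so that it shows $P$ whenever $(P,i)\in\mathcal F$. For $c_0$, put $s,s'$ in the two entries for $\mathit{acc}$ and one fixed variable in all the others.

Once $c_i$ is known, define $z^{\kappa,i}_l$ for each rule $\kappa$ and each $0\le l\le a$. It is $x_P(c_i)$ if the first $l$ of the pairs $(Q_1,i+M+\delta_1),\dots,(Q_a,i+M+\delta_a)$ are in $\mathcal F$, and $y_P(c_i)$ otherwise. Then:

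- $z_0^{\kappa,i}=x_P(c_i)$;
- $z_a^{\kappa,i}=y_P(c_i)$, by the closure property;
- $z_{l-1}^{\kappa,i}=z_l^{\kappa,i}$ whenever the $l$-th pair is in $\mathcal F$.

For $i\ge1$, let $x_Q(c_i)$ and $y_Q(c_i)$ be finite lists with one entry for each numbered premise. If premise $l$ of $\kappa$ has symbol $Q$ and $i'=i-M-\delta_l\ge0$, their entries at $\#(\kappa,l)$ are $z^{\kappa,i'}_{l-1}$ and $z^{\kappa,i'}_l$ respectively. All other entries, and the final tails, are the fixed variable.

Since $i'<i$, this defines finite terms. The two lists agree when $(Q,i)\in\mathcal F$, which maintains the invariant. Every $(\ast_i)$ holds by construction. ∎

*Proof of Theorem 1.* **Upper bounds.** Call a vertex an *entry* if it lies on no loop or is the top of its loop. By disjointness, no back edge leaves the subtree of an entry.

Working upwards, we compute for each entry $v$ its *summary*: the value of $H_v$ in the most general solution of $U_v$, as an acyclic graph. We stop and report "infinitary" if some $U_v$ has no finite solution. Otherwise every finite instance of the summary extends to a finite solution of $U_v$. So a call to $v$ can be replaced by an equation with a fresh copy of its summary.

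At a vertex on no loop, all children are entries, and this is ordinary unification with the occurs check. The resulting graph is no larger than the input graphs together.

At the top of a loop, collect the equations for the tree edges of the loop and for the calls that leave it. All these calls go to entries. Add $H_v^+=B_e$ for the back edge $e$. Naming the graph nodes by variables gives a shift system. It is solvable because $U_v$ is, so Lemma 1 applies.

Let $n$ be the input size, and let $s_j$ bound the summary sizes for subtrees of depth at most $j$. Then $s_0=O(n)$ and $s_{j+1}=2^{O(ns_j)}$, with constants independent of $j$. At depth $k$, the total time is polynomial in $\exp_k(O(n^2))$. Since $k\le n$, both upper bounds follow.

**Lower bounds.** We are given a tableau system and numbers $n\ge2$ and $k\ge1$ in unary. Put $N=\exp_{k-1}(n)$ and $T=2^N$, so that $M=2^{2N}$ and $S=2^{3N}$. Acceptance at time $T$ is $k$-EXPTIME-hard for fixed $k$, and TOWER-hard when $k$ is part of the input.

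Composing two or three calls of $d_{k-1}$ gives predicates $d^{(2)}$ and $d^{(3)}$ that define $\triangleright^{2N}$ and $\triangleright^{3N}$. Add the clause
$$\begin{aligned}
\mathit{run}(C,C^-,V_{-1},V_0,Z,U,W)\leftarrow{}&\mathit{cell}(C,V_{-1},V_0,V_1),\\
&d^{(2)}(\langle C^-,V_{-1}\rangle,\langle U,U'\rangle),\\
&d^{(3)}(\langle C,Z\rangle,\langle W,W'\rangle),\\
&\mathit{run}(C',C,V_0,V_1,Z',U',W').
\end{aligned}$$
Let $c_i$ be the value of $C$ at iteration $i$. Then $C^-$ has value $c_{i-1}$, where $c_{-1}$ is arbitrary. By Lemmas 2 and 3, at iteration $i$ we have
$$V_\delta=c_{i+M+\delta}\qquad\text{and}\qquad Z=c_{i+S}.$$
So every $(\ast_i)$ holds. Conversely, the same lemmas extend any sequence of finite terms that satisfies every $(\ast_i)$ to a finite solution.

Let $\mathit{test}(X,Y)$ call $\mathit{run}(C,C^-,V_{-1},V_0,Z,U,W)$, and require that $Z$ shows $\mathit{start}$, that $x_{\mathit{acc}}(C)=X$ and that $y_{\mathit{acc}}(C)=Y$. By Lemma 4, $\mathit{test}$ defines equality if the system accepts at time $T$, and the full relation otherwise.

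Hence the canonical refutation of $\leftarrow\mathit{test}(X,\langle X,X\rangle)$ is infinitary exactly when the system accepts. It has polynomial size, disjoint loops and depth $k$.

For the occur-check free version, use the goal $\leftarrow\mathit{out}(X)$ and one more loop:
$$\mathit{out}(X)\leftarrow\mathit{test}(X,\langle Y,Y\rangle),\ \mathit{out}(Y).$$
If the system does not accept, there is a finite solution. If it accepts, $X$ must be the infinite complete binary tree. In either case, any finite number of iterations of $\mathit{out}$ has a finite solution: choose the last $Y$ freely and work backwards with $X=\langle Y,Y\rangle$. ∎

The system BR of bimorphic recursion [5] extends the simply typed $\lambda$-calculus with constants for pairs, lists, integers and conditionals, and with the rule
$$\frac{\Gamma,\ p:u\sigma_1\vdash e:u}{\Gamma\vdash\mathrm{rec}\{p=e\}:u\sigma_2}.$$
Here $\sigma_1,\sigma_2$ may change only type variables of $u$ that do not occur in $\Gamma$.

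**Corollary 1.** *Typability in BR is TOWER-hard, even when every recursive definition is closed and contains at most one call to itself.*

*Proof.* Take the graph constructed in the lower bound. Read $\langle\cdot,\cdot\rangle$ as pairing, and read an atom as the tuple of its arguments. Translate a vertex with clause $H\leftarrow B_1,\dots,B_m$ and variables $\bar x$ into
$$\mathrm{rec}\bigl\{p=\lambda h.\ \mathrm{fst}\bigl(0,\ \lambda\bar x.\,(\text{if null nil then }h\text{ else }H,\ e_1B_1,\dots,e_mB_m)\bigr)\bigr\}.$$
Here $e_i$ is $p$ for a self-loop, and otherwise it is the closed translation of the child.

A typing assigns types $\gamma_v$ to the variables at each vertex $v$, and gives the body of its definition the type $H_v\gamma_v\to\mathrm{int}$. The applications then give exactly the conditions of Proposition 1.

Conversely, take substitutions as in Proposition 1 and rename their variables apart for distinct vertices. They give a typing that meets the side conditions. So the translation of the root is typable exactly when the refutation is not infinitary. TOWER is closed under complement. ∎

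### 3.3 Universal Programs

The constructions above use existential variables. Without them, the undecidability and the tower both disappear.

**Theorem 2.** *Consider refutations for universal programs, with arbitrary loops.*

1. *A refutation is productive if and only if it is infinitary.*
2. *Productivity is EXPTIME-complete. It is already hard for four disjoint loops and depth $1$.*
3. *For refutations promised to be occur-check free, productivity is decidable in polynomial time.*

The proof separates the function symbols that clause heads demand from the equalities that they impose. For a variable $x$ of the clause at $v$, let $\pi_v(x)$ be the position of its first occurrence in $H_v$. We count predicate symbols as function symbols.

**Definition 9 (Demand).** The sets $\mathrm{Dem}(v)$ of positions are the least sets with the following two properties.

1. Every non-variable position of $H_v$ is in $\mathrm{Dem}(v)$.
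2. If $e:v\to v'$ is an edge, $x$ occurs at position $\pi$ of $B_e$, and $\pi u\in\mathrm{Dem}(v')$, then $\pi_v(x)u\in\mathrm{Dem}(v)$.

**Example.** A self-loop labelled $p(f(X))\leftarrow p(X)$ has demand $\{\varepsilon,1,11,\dots\}$. A self-loop labelled $p(X)\leftarrow p(f(X))$ has demand $\{\varepsilon\}$.

**Lemma 5 (Regular Demand).** *The sets $\mathrm{Dem}(v)$ are prefix-closed, and finite automata for them are computable in polynomial time. Each $\pi\in\mathrm{Dem}(v)$ has a symbol $\lambda_v(\pi)$ such that, for every path $w$ to $v$, finitely many equations of $U(\mathcal D)$ force that symbol at position $\pi$ of $H_v^w$. If some $\mathrm{Dem}(v)$ is infinite, then $\mathcal D$ is productive.*

*Proof.* Rule 2 is the prefix rewriting $v'\pi\to v\,\pi_v(x)$, so (F2) gives the automata. Prefix closure and forcing follow by induction on the two rules. The symbol is unique because $U(\mathcal D)$ is solvable.

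Solvability also shows that, for an edge $e:v\to v'$, each position in $\mathrm{Dem}(v')$ is of one of two kinds. Either it is a non-variable position of $B_e$ carrying the demanded symbol, or it has the form $\pi u$ of rule 2. So if $\mathrm{Dem}(v')$ is infinite, then $\mathrm{Dem}(v)$ is infinite. Following tree edges upwards makes $\mathrm{Dem}(r)$ infinite, which forces an infinite value in the goal. ∎

Suppose now that all demands are finite. Let $A_v$ be the atom with the symbols $\lambda_v$ on $\mathrm{Dem}(v)$ and distinct fresh variables at all remaining argument places. Let $\gamma_v$ send each $x$ to the subterm of $A_v$ at $\pi_v(x)$. Let $E_v$ be the equation $A_v=H_v\gamma_v$.

For an edge $e:v\to v'$, the atom $B_e\gamma_v$ carries all the symbols of $A_{v'}$, by the two cases in the preceding proof. Since $A_{v'}$ repeats no variable, there is a matcher $\rho_e$ with
$$A_{v'}\rho_e=B_e\gamma_v.$$
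By universality, its values contain only variables of $A_v$. Put $\rho_{we}=\rho_e\rho_w$ as before, and let
$$\Phi_v=\{E_{v'}\rho_w : w\text{ is a path from }v\text{ to some }v'\}.$$
This set may be infinite, but it has only finitely many variables.

**Lemma 6 (Reduction to the Root).** *Suppose all demands are finite.*

1. *If $\Phi_r$ has a finite solution, then $\mathcal D$ is not infinitary.*
2. *If $\mathcal D$ is not productive, then $\Phi_r$ has a finite solution.*
3. *If $\mathcal D$ is occur-check free, then every finite subset of $\Phi_r$ has a finite solution.*

*Proof.* (1) Given a finite solution $\theta$, assign $x\gamma_v\rho_w\theta$ to $x^w$. This solves $U(\mathcal D)$, because
$$B_e\gamma_v\rho_w\theta=A_{v'}\rho_{we}\theta=H_{v'}\gamma_{v'}\rho_{we}\theta .$$

(2) and (3). Fix a path from $r$. Consider an assignment that satisfies the equations along this path, and also the finitely many equations that force the demands at its vertices.

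For each prefix $w$ of the path, ending at $v$, the value of $H_v^w$ is $A_v\theta_w$ for a unique $\theta_w$ on the variables of $A_v$. The value of $x^w$ is then $x\gamma_v\theta_w$, so $\theta_w$ solves $E_v$. The equation at the next edge $e$ gives $\theta_{we}=\rho_e\theta_w$. By induction, $\theta_\varepsilon$ solves $E_v\rho_w$.

For (2), apply this to $\mu$ and all paths. The resulting $\theta_\varepsilon$ is finite because the value of the goal is finite. For (3), apply it to a finite solution of the finitely many equations needed for the paths in question. ∎

*Proof of Theorem 2.* Part 1 follows from Lemma 5 and parts 1 and 2 of Lemma 6.

**Upper bounds.** Test in polynomial time whether some demand is infinite, and if so report "productive". Otherwise the automata accept only words of polynomial length. So the $A_v$, $E_v$ and $\rho_e$ have at most exponential size.

Maintain finite sets $\Psi_v\subseteq\Phi_v$, initially $\{E_v\}$, and repeat the following steps.

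- If some $\Psi_v$ has no finite solution, report "productive".
- Otherwise look for an edge $e:v\to v'$ and an equation $E\in\Psi_{v'}$ such that the most general unifier of $\Psi_v$ does not solve $E\rho_e$. Add $E\rho_e$ to $\Psi_v$.
- If there is no such pair, report "not productive".

In the first case, take a path $w$ from $r$ to $v$. Then $\Psi_v\rho_w$ is a finite subset of $\Phi_r$ with no finite solution, so the report is correct by Lemma 6(2).

In the last case, whenever $\theta$ is a finite solution of $\Psi_v$, the substitution $\rho_e\theta$ solves $\Psi_{v'}$. By induction on paths, the unifier of $\Psi_r$ solves $\Phi_r$. So the report is correct by Lemma 6(1).

Each addition destroys finite solvability or lowers the number of variables that the unifier leaves free. Hence there are at most exponentially many additions. Each stored equation is $E_{v'}\rho_w$, where $|w|$ is at most the number of additions, so it has a graph of exponential size. The algorithm therefore runs in exponential time.

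If $\mathcal D$ is occur-check free, Lemma 6(3) excludes the first case. The initial test on demands then decides productivity, which proves part 3.

**Lower bound.** Take a tableau system and $T=2^n$ with $n\ge2$. Let $M,S$ be as in Lemma 4, and put $m=3n+1$ and $L=2^m=2S$. We store the computation in the goal, using queues represented as in Braun trees [13].

For $0\le j<L$, let $t\{j\}$ be the subterm of $t$ addressed by the $m$ binary digits of $j$. The least significant digit is read first, and $0$ means left. Put
$$\mathrm{Out}[X]=\langle\langle\cdots\langle X,Y_m\rangle,\dots,Y_2\rangle,Y_1\rangle,\qquad \mathrm{In}[Z]=\langle Y_1,\langle Y_2,\dots\langle Y_m,Z\rangle\cdots\rangle\rangle .$$
The variable $Y_{a+1}$ lies at address $0^a1$ in the first term and at $1^a0$ in the second. So, for all values of the variables,
$$\mathrm{Out}[X]\{0\}=X,\qquad \mathrm{In}[Z]\{j\}=\mathrm{Out}[X]\{j+1\}\quad(j<L-1),\qquad \mathrm{In}[Z]\{L-1\}=Z,$$
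where one side of the middle equation is defined whenever the other is.

Suppose a loop has $\mathrm{Out}[X]$ in its head and $\mathrm{In}[Z]$ at the same place in its recursive call. By induction on $j$, all $L$ entries of that argument exist at every iteration. The loop treats them as a queue, removing $X$ and appending $Z$. Below, each queue has its own variables $Y_1,\dots,Y_m$.

Let $\mathit{cell}^*(X_1,\dots,X_p)$ be $\mathit{cell}$ with all its body variables added after its four arguments. Let the fact $\mathit{leaf}_d(t,u)$ express $t\{d\}=u$. The following clauses are universal:
$$\begin{aligned}
&\mathit{map}(\mathrm{Out}[X_1],\dots,\mathrm{Out}[X_p],F_1,\dots,F_p)\\
&\qquad\leftarrow \mathit{cell}^*(X_1,\dots,X_p),\ \mathit{map}(\mathrm{In}[F_1],\dots,\mathrm{In}[F_p],F_1,\dots,F_p)\\[1mm]
&\mathit{copy}_d(\mathrm{Out}[X],\mathrm{Out}[X'],\mathrm{Out}[X''],F)\\
&\qquad\leftarrow \mathit{leaf}_d(\mathrm{Out}[X'],X),\ \mathit{copy}_d(\mathrm{In}[F],\mathrm{In}[X''],\mathrm{In}[F],F).
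\end{aligned}$$
The call $\mathit{map}(\bar R,\bar F)$ says that $\mathit{cell}^*$ holds of $\bar F$ and of $(R_1\{i\},\dots,R_p\{i\})$ for every $i<L$.

The call $\mathit{copy}_d(A,B,J,F)$ says that the stream $AFF\cdots$ equals the stream $BJFF\cdots$ with its first $d$ entries removed. Here $A,B,J$ stand for their sequences of entries. This forces $A\{i\}=B\{i+d\}$ whenever $i+d<L$. For finite queues $A,B$ with that property, it is satisfied by letting $J$ hold the last $d$ entries of $A$, followed by copies of $F$.

The goal consists of
$$\mathit{map}(\bar R,\bar F),\quad \mathit{copy}_{M-1}(R_2,R_1,J_1,F),\quad \mathit{copy}_{M}(R_3,R_1,J_2,F),\quad \mathit{copy}_{M+1}(R_4,R_1,J_3,F),$$
together with calls to facts. These calls require that $R_1\{S\}$ shows $\mathit{start}$, that $x_{\mathit{acc}}(R_1\{0\})=X$ and that $y_{\mathit{acc}}(R_1\{0\})=\langle X,X\rangle$.

In every solution, the terms $c_i=R_1\{i\}$ satisfy $(\ast_i)$ for $i<S$. If the system accepts at time $T$, Lemma 4(1) forces $X=\langle X,X\rangle$, so the refutation is productive.

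Otherwise Lemma 4(2) provides finite entries for all the queues $R_j$, and any one of the resulting tuples serves as $\bar F$. This gives a finite solution. The canonical refutation has polynomial size, four disjoint loops and depth $1$. ∎

## 4 Related Work and Conclusion

Co-S-resolution and its intended use for productivity analysis come from Li [1]. Komendantskaya, Johann and Schmidt [3] point out that loop detection does not separate productive from unproductive derivations, and our opening example appears there. Komendantskaya and Li [4] give a sound productivity criterion for universal, observationally productive programs, using a restricted loop detection rule. Theorem 2 keeps only universality, and it decides the property exactly for each refutation.

The condition in Proposition 1 is a semi-unification problem. The connections of semi-unification with looping and with polymorphic recursion are due to Kapur et al. [14] and Henglein [15], among others. Its undecidability [16, 9] gives Proposition 2(a), while Proposition 2(b) adapts the construction of Devienne, Lebègue and Routier [11]. Known decidable fragments include the single-inequality case [14, 17] and the left-linear case [18], both in polynomial time, and the EXPTIME-complete acyclic case [19].

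The closest work to Theorem 1 is that of Tatsuta and Damiani [5]. They obtain decidability by solving one inequality at a time, from the innermost recursion outwards, and our upper bound follows that plan. We add the exact cost of each level of nesting and the construction that attains it. To our knowledge, no non-elementary lower bound was known for their system.

Several ingredients have precedents. Exponential counter bounds similar to that of Lemma 1 occur in the work of Oliart and Snyder [17] and, for bidirected pushdown systems with a counter, in that of Ganardi et al. [20]. The encoding of truth by equality is due to Dwork, Kanellakis and Mitchell [12]. The propagation of equations in Theorem 2 follows the backward analysis of Herbrand equalities by Müller-Olm, Rüthing and Seidl [21].

All our procedures take a refutation as input, and they do not decide whether a goal has some productive refutation. For universal programs, enumerating refutations and applying Theorem 2 is a sound and complete semi-decision procedure for that question. It does not cover productive derivations that no refutation describes.
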